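# Variance Estimation for the Biswas–Ghosh Test: A Sharp $p^{2/3}$ Threshold for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The chi-square calibration of the two-sample test of Biswas and Ghosh (BG) requires an estimate of $\delta^2=\operatorname{Var}(\mathbb E[\|X-X^*\|\mid X])$. Shi (2015), studying samples much smaller than the dimension $p$, reported difficulty in finding a ratio-consistent estimator of the related quantity $V=\operatorname{Var}\|X-\mathbb EX\|^2$. We determine how far this difficulty can be overcome.

Over all log-concave laws on $\mathbb R^p$ with unknown mean, the minimax relative mean squared error for either quantity, from $n\ge4$ observations, has order $\min\{1,\,1/n+p^2/n^3\}$. It equals $(2+o(1))p^2/n^3$ when $p^{2/3}\ll n\ll p$. Uniform ratio consistency over this class is therefore possible exactly when $n\gg p^{2/3}$, whereas Sen's estimator needs $n\gg p$. The constant 2 rests on a sharp reverse thin-shell inequality for log-concave laws, $V\ge(4-o(1))\operatorname{tr}(\Sigma^2)/p$. We also show that, as $m,n\to\infty$, the studentized BG statistic has its chi-square limit under all log-concave null laws if and only if $\min(m,n)\gg p$.

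# Introduction

High-dimensional observations often lie near a sphere centered at their mean. The thickness of this shell governs the variance of the average interpoint distance. It is easy to measure when the center is known. When the center must be estimated, the resulting error can be much larger than the thickness itself.

## 0.1 Variance Estimation in the BG-test

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent vectors in $\mathbb R^p$, and let $N=m+n$. Write $\hat\mu_{FF},\hat\mu_{GG},\hat\mu_{FG}$ for the average Euclidean distances within and between the samples. Biswas and Ghosh (2014) test $H_0:F=G$ with
$$T^{BG}=(\hat\mu_{FF}-\hat\mu_{FG})^2+(\hat\mu_{GG}-\hat\mu_{FG})^2 .$$
Let $X,X^*\sim F$ be independent, with mean $\mu$ and covariance $\Sigma$. Put
$$h(x)=\mathbb E\|x-X\|,\qquad \delta^2=\operatorname{Var}h(X),\qquad V=\operatorname{Var}\|X-\mu\|^2 .$$

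Shi (2015) considers the regime $\min(m,n)=o(p)$, where a Taylor expansion expresses the null variance through $V$. Section 2.3 of that thesis remarks that $V$ is hard to estimate ratio-consistently. It turns instead to $\delta^2$ and to the estimator of Sen (1960),
$$S_1^*=\frac1{m-1}\sum_{i}\Big(\frac1{m-1}\sum_{j}\|X_i-X_j\|-\hat\mu_{FF}\Big)^2 .$$
With $S_2^*$ defined likewise and $S=(mS_1^*+nS_2^*)/N$, the statistic
$$B=\frac{T^{BG}}{2S(1/m+1/n)}$$
is then compared with $\chi^2_1$.

Later work on the energy statistic (Zhu and Shao, 2021; Gao and Shao, 2023; Yan and Zhang, 2023) does not meet this problem, since $h$ cancels from that statistic under $H_0$. The closest results on the problem itself are positive ones. Himeno and Yamada (2014) give unbiased estimators of the fourth-order moments that make up $V$. Lopes, Blandino and Aue (2019) estimate $V$ ratio-consistently in an independent component model with known mean. Bing and Latremouille (2025) base normality tests on the Gaussian value of $V/\operatorname{tr}\Sigma$. Sen's estimator is a multiple of the jackknife, whose upward bias was explained by Efron and Stein (1981). Juergens (2025) proves its ratio consistency when the Hájek projection dominates. We know of no earlier dimension-dependent lower bound for estimating $V$ or $\delta^2$.

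## 0.2 The Minimax Risk

Some restriction on $F$ is unavoidable. Take independent symmetric coordinates that equal $\pm1$, apart from a tiny probability of being $0$. Then $V$ is determined by an event that the sample never shows.

We use the class $\mathcal L_p$ of laws having a log-concave density on an affine subspace of $\mathbb R^p$ of positive dimension. The mean and covariance are unrestricted. For $\zeta=V$ or $\zeta=\delta^2$, let
$$\mathcal R_\zeta(n,p)=\inf_{\hat\zeta}\ \sup_{F\in\mathcal L_p}\mathbb E_F\Big(\frac{\hat\zeta}{\zeta(F)}-1\Big)^2 ,$$
where the infimum is over all estimators based on $n$ observations from $F$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**Theorem 0.2.1.** *Let $\zeta$ be either $V$ or $\delta^2$.*

*(i) For all $n\ge4$ and $p\ge1$,*
$$c\min\Big\{1,\frac1n+\frac{p^2}{n^3}\Big\}\le\mathcal R_\zeta(n,p)\le C\min\Big\{1,\frac1n+\frac{p^2}{n^3}\Big\}.$$

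*(ii) If $n/p^{2/3}\to\infty$ and $n/p\to0$, then $\mathcal R_\zeta(n,p)=(2+o(1))\,p^2/n^3$.*

*(iii) As $n\to\infty$ with $p=p(n)$, an estimator that is ratio-consistent uniformly over $\mathcal L_p$ exists if and only if $n/p^{2/3}\to\infty$.*

When $n=o(p)$, the lower bounds already hold for translates of an explicit family with $\Sigma=I$. That family satisfies the moment and mixing assumptions (A1)–(A3) of Shi (2015), with the law allowed to depend on $p$. The obstruction comes from the unknown center. If $\mu$ were known, the sample variance of the $\|X_i-\mu\|^2$ would estimate $V$ with relative risk $O(1/n)$ throughout $\mathcal L_p$.

The exact constant requires finding the thinnest log-concave shell. For $\Sigma=I$, Klartag and Lehec (2025) proved $V\le Cp$, and Chen and Klartag (2026) present the sharp bound $V\le8p$. In the other direction, an inequality of Bobkov (2007) gives $V\ge c\operatorname{tr}(\Sigma^2)/p$. Theorem 1.3.1 shows that the best constant here tends to 4, the value for the Euclidean ball.

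## 0.3 $U$-Statistics

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|$ for Euclidean and matrix operator norms. A symmetric kernel $d$ has the Hoeffding decomposition
$$d(x,y)=\theta+g(x)+g(y)+K(x,y),\qquad \mathbb Eg(X)=\mathbb EK(x,X)=0 .$$
Set $\zeta_1=\|g\|_2^2$, $\zeta_2=\|K\|_2^2$ and $\psi(x)=\mathbb EK(x,X)^2$. We also regard $K$ as an operator on $L^2(F)$. Its square has kernel $K^{(2)}$, with $\|K^{(2)}\|_2\le\|K\|_{op}\|K\|_2$.

Let $U[f]$ be the average of $f$ over ordered tuples of distinct observations, with subscripts indicating arguments. A Hoeffding component of $f$ of order $j$ contributes at most $Cn^{-j/2}$ times its $L^2$ norm to the standard deviation of $U[f]$. The classical unbiased estimators of $\zeta_1$ and $\zeta_2$ are
$$\hat\zeta_1=U\big[\tfrac12(d_{13}-d_{23})(d_{14}-d_{24})\big],\qquad \hat\zeta_2=U\big[\tfrac14(d_{13}-d_{14}-d_{23}+d_{24})^2\big].$$
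For $d=\|x-y\|^2$ we have $\zeta_1=V$, and for $d=\|x-y\|$ we have $\zeta_1=\delta^2$. In both cases $\hat\zeta_1$ attains the constant in Theorem 0.2.1(ii).

## 0.4 Organization

Chapter 1 proves the geometric inequalities and the upper bounds. Chapter 2 proves the lower bounds. Chapter 3 derives the null distribution of the BG-test and gives a calibration that is asymptotically valid for log-concave data in every dimension.

# Chapter 1. Behavior of $V$ and $\delta^2$ in High Dimension

We first compare the distance with its square. We then find how small $V$ can be, and use both results to bound the error of $\hat\zeta_1$.

## 1.1 Assumptions

Let $F\in\mathcal L_p$, and write
$$\tau=\operatorname{tr}\Sigma,\qquad\kappa=\operatorname{tr}\Sigma^2,\qquad\lambda=\|\Sigma\|,\qquad\gamma=4\kappa/V,\qquad\bar\gamma=1+\gamma .$$
We use three known facts.

**(F1)** Products and linear images of log-concave laws are log-concave. For closed sets $A_0,A_1$ and $0<s<1$, we have $F(sA_0+(1-s)A_1)\ge F(A_0)^sF(A_1)^{1-s}$. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. (See Brascamp and Lieb, 1976; Lovász and Vempala, 2007.)

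**(F2)** If $f$ is a polynomial of degree at most two, then $\|f(X)\|_q\le C_q\|f(X)\|_1$ (Carbery and Wright, 2001).

**(F3)** For smooth $f$, $\operatorname{Var}f(X)\le C\min\{\sqrt V,\sqrt\kappa\}\,\mathbb E\|\nabla f(X)\|^2$. This combines Cheeger's inequality with the isoperimetric bounds of Bobkov (2007) and of Lee and Vempala (2024).

Every claim in this chapter is invariant under translation and scaling, so we normalize $\mu=0$ and $V=1$. Applying (F3) to linear functions gives $\lambda\le C$. Also $V\le C\tau^2$ by (F2), and $\kappa\le\min\{\lambda\tau,p\lambda^2\}$. Hence
$$\lambda\le C,\qquad \bar\gamma\le C\tau,\qquad\gamma\le Cp,\qquad \operatorname{Var}(X^\top\Sigma X)\le C\operatorname{tr}\Sigma^3\le C\gamma. \tag{1.1}$$

## 1.2 Taylor Approximation of the Distance Kernel

**Lemma 1.2.1.** *We have $c\le 8\tau\delta^2/V\le C$ and $|8\tau\delta^2/V-1|\le C\bar\gamma^{-1/2}$. When $V=1$, both kernels $\|x-y\|^2$ and $\sqrt{8\tau}\,\|x-y\|$ satisfy*
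$$c\le\zeta_1\le C,\quad\|g\|_4\le C,\quad\|K\|_{op}\le C,\quad\|K\|_4^2\le C\bar\gamma,\quad\|\psi(X)-\gamma\zeta_1\|_2\le C\bar\gamma^{1/2}. \tag{1.2}$$

*Proof.* The squared distance has components $g_0(x)=\|x\|^2-\tau$ and $K_0(x,y)=-2x^\top y$, with $\psi_0(x)=4x^\top\Sigma x$. For this kernel, (1.2) follows from (F2) and (1.1).

Put $W=\|x-y\|^2-2\tau$ and $r=(\|x-y\|-\sqrt{2\tau})^2$. Then
$$\sqrt{8\tau}\,\|x-y\|=\|x-y\|^2+2\tau-r(x,y). \tag{1.3}$$
Since $r=W^2/(\|x-y\|+\sqrt{2\tau})^2$,
$$0\le r\le\frac{W^2}{2\tau},\qquad\Big|r-\frac{W^2}{8\tau}\Big|\le\frac{|W|^3}{\tau^2}.$$
At $(X,X^*)$, (F2) gives $\|W\|_8\le C\bar\gamma^{1/2}$, so $\|r\|_4\le C$. Moreover,
$$\mathbb E[W^2\mid X]=g_0(X)^2+1+4X^\top\Sigma X-4\,\mathbb E[g_0(X^*)X^\top X^*\mid X].$$
The last term has $L^2$ norm at most $4\sqrt\kappa$. By (1.1), the whole expression has standard deviation at most $C\bar\gamma^{1/2}$. Taking conditional expectations in (1.3), we obtain
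$$|\sqrt{8\tau}\,\delta-1|\le\operatorname{sd}\big(\mathbb E[r\mid X]\big)\le C\Big(\frac{\bar\gamma^{1/2}}\tau+\frac{\bar\gamma^{3/2}}{\tau^2}\Big)\le C\tau^{-1/2}\le C\bar\gamma^{-1/2}.$$

This proves the assertions about $\delta$, except for the lower bound when $\tau$ is below a universal constant. In that case (F3) gives $1=V\le C\tau\sqrt{\lambda\tau}$, so $\lambda\ge c$. It therefore suffices to prove
$$\sqrt\tau\,\delta\ge c\lambda. \tag{1.4}$$

Let $e$ be a leading unit eigenvector of $\Sigma$, and let $q_1<\dots<q_4$ be the quintiles of $e^\top X$. By (F1) they are at least $\sqrt\lambda/5$ apart. The set
$$\{x:\|x\|^2\le20\tau,\ |h(x)-\mathbb Eh|\le\sqrt{20}\,\delta\}$$
has probability at least $9/10$. Let $A_-,A_0,A_+$ be its intersections with $\{e^\top x\le q_1\}$, $\{q_2\le e^\top x\le q_3\}$ and $\{e^\top x\ge q_4\}$. Each has probability at least $1/10$.

Take $x\in A_-$, $z\in A_0$, $y\in A_+$, and set $u=x-z$, $v=y-z$. Reflecting $v$ in $e^\perp$ and applying Cauchy–Schwarz gives $\|u\|\|v\|-u^\top v\ge2|e^\top u||e^\top v|\ge2\lambda/25$. Thus
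$$\|u\|+\|v\|-\|u+v\|=\frac{2(\|u\|\|v\|-u^\top v)}{\|u\|+\|v\|+\|u+v\|}\ge\frac{c\lambda}{\sqrt\tau}.$$
For all other $z$ the left side is nonnegative. Integration over $z$ shows that
$$h\le\mathbb Eh+\sqrt{20}\,\delta-c\lambda/\sqrt\tau\quad\text{on }(A_-+A_+)/2 .$$
By (F1) this set has probability at least $1/10$. By Chebyshev's inequality it contains a point where $h\ge\mathbb Eh-\sqrt{20}\,\delta$. This proves (1.4).

Finally, by (1.3), the components of $\sqrt{8\tau}\|x-y\|$ differ from $g_0$ and $K_0$ by at most $4\|r\|_4\le C$ in $L^4$. Hölder's inequality gives $\|\psi-\psi_0\|_2\le C\bar\gamma^{1/2}$, and we have shown that $\gamma|\zeta_1-1|\le C\bar\gamma^{1/2}$. So (1.2) holds for this kernel too. □

## 1.3 The Thinnest Log-Concave Shell

**Theorem 1.3.1.** *As $p\to\infty$, $\sup_{F\in\mathcal L_p}\gamma(F)=(1+o(1))p$. In particular, uniformly over $\mathcal L_p$,*
$$\operatorname{Var}\|X-\mu\|^2\ge(4-o(1))\frac{\operatorname{tr}\Sigma^2}{p},$$
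*and the constant 4 cannot be increased.*

*Proof.* The uniform law on a ball has $\gamma=p+4$; see (2.1). For the upper bound, take any sequence $F_p\in\mathcal L_p$ with $\mu=0$ and $V=1$. Let $P$ project onto the $k=\lceil\sqrt p\rceil$ leading eigenvectors of $\Sigma$, and let $b_p=\operatorname{tr}(P\Sigma)/k$. By (1.1), $b_p\le C$ and $\kappa\le Ck+pb_p^2$. It suffices to show that $\limsup b_p\le1/2$.

Pass to a subsequence on which $b_p\to b>0$ and $\|X\|^2-\tau\to_dT$. Then $\operatorname{Var}T\le1$. Let $H_p$ and $H$ be the corresponding distribution functions. By (F1) and the convexity of $\|\cdot\|^2$, each $H_p$ is log-concave. The defining inequality passes to $H$ at continuity points, and then everywhere by right continuity.

Fix $u>0$ and a continuity point $t$ with $H(t)>0$. For an independent $Z\sim N(0,P/k)$, define
$$A_\pm=\{x:\|x\|^2-\tau\le t,\ \pm Z^\top x\ge u\}.$$
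We use the two-copy argument for random projections, as in Diaconis and Freedman (1984). By (F3) and (1.1), $\operatorname{Var}\|PX\|^2\le Ck$ and $\mathbb E(X^\top PX^*)^2\le Ck$. Given $X$ and $X^*$, the pair $(Z^\top X,Z^\top X^*)$ is therefore normal, with covariance tending in probability to $bI_2$. Computing the first two moments of $F_p(A_\pm)$ gives
$$F_p(A_\pm)\to H(t)\,\Phi(-u/\sqrt b)\quad\text{in probability},$$
where $\Phi$ is the standard normal distribution function. Also $\|Z\|\to1$ in probability.

If $x\in A_+$ and $y\in A_-$, then $\|x-y\|\ge2u/\|Z\|$. The parallelogram law gives $\|(x+y)/2\|^2-\tau\le t-u^2/\|Z\|^2$. By (F1),
$$H_p(t-u^2/\|Z\|^2)\ge\sqrt{F_p(A_+)F_p(A_-)},$$
and in the limit
$$H(t-u^2)\ge H(t)\,\Phi(-u/\sqrt b).$$

Hence $\log H$ is finite on $\mathbb R$. Letting $u\to\infty$ shows that its slope at $-\infty$ is at most $1/(2b)$. Being concave and nondecreasing, it is $1/(2b)$-Lipschitz. In particular $H$ is continuous, so $-\log H(T)$ is standard exponential. Therefore
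$$1=\operatorname{Var}\log H(T)\le\frac{\operatorname{Var}T}{4b^2}\le\frac1{4b^2}.\qquad\square$$

## 1.4 Risk of the Unbiased Estimator

**Theorem 1.4.1.** *For $F\in\mathcal L_p$, $n\ge4$, and either kernel $\|x-y\|^2$ or $\|x-y\|$,*
$$\Big\|\frac{\hat\zeta_1}{\zeta_1}-1\Big\|_2\le\frac{\sqrt2\,\gamma+C\bar\gamma^{3/4}}{\sqrt{n(n-1)(n-2)}}+C\Big(\frac1{\sqrt n}+\frac{\bar\gamma^{1/2}}n+\frac{\bar\gamma}{n^2}\Big)\le\frac C{\sqrt n}\Big(1+\frac{\gamma}n\Big).$$

*Proof.* Rescaling the kernel does not change the ratio, so we may assume (1.2). Expanding the definition gives
$$\hat\zeta_1=U[g_1^2]-U[g_1g_2]+2U[g_1K_{12}]-2U[g_1K_{23}]-U[K_{12}K_{34}]+U[K^{(2)}_{12}]+U[J_{123}],$$
where $J_{123}=K_{12}K_{13}-K^{(2)}_{23}$. The first-order projection of $g_1K_{12}$ is $Kg$, and $\|Kg\|_2\le C$. Up to constants, the first six terms therefore have standard deviations at most
$$n^{-1/2},\quad n^{-1},\quad n^{-1/2}+\bar\gamma^{1/2}/n,\quad\bar\gamma^{1/2}/n^{3/2},\quad\bar\gamma/n^2,\quad\bar\gamma^{1/2}/n .$$

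The kernel $J$ integrates to zero in each argument and is symmetric in the last two. Thus
$$n(n-1)(n-2)\operatorname{Var}U[J]=2\,\mathbb EJ_{123}^2+4\,\mathbb EJ_{123}J_{213}.$$
Here $\mathbb EJ_{123}^2\le\mathbb E\psi(X)^2\le\gamma^2\zeta_1^2+C\bar\gamma^{3/2}$, and
$$|\mathbb EJ_{123}J_{213}|=|\mathbb EK_{12}^2K^{(2)}_{12}|\le\|K\|_4^2\,\|K\|_{op}\|K\|_2\le C\bar\gamma^{3/2}.$$
Since $\hat\zeta_1$ is unbiased, the triangle inequality completes the proof. □

This gives all the upper bounds in Theorem 0.2.1. For (i) and (iii), use $\gamma\le Cp$ and note that the estimator $0$ has risk 1. For (ii), use Theorem 1.3.1: in that regime every term other than the one containing $\sqrt2\,\gamma$ is $o(p/n^{3/2})$.

# Chapter 2. A Lower Bound for All Estimators

We now vary the thickness of the shell while keeping the covariance fixed. The main task is to bound the information that the interpoint distances carry about this change.

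## 2.1 A Least Favorable Family

For $1\le a\le2$, put $\nu=p+2a$. Let $F_a$ have density proportional to $(\nu-\|x\|^2)^{a-1}$ on $\{\|x\|^2<\nu\}$. This law is log-concave, and $F_1$ is uniform on a ball. If $T=\|X\|^2$, then $T/\nu\sim\operatorname{Beta}(p/2,a)$. Consequently $\mathbb ET=p$, $\Sigma=I$, and
$$V(a)=\frac{4ap}{p+2a+2},\qquad\gamma=\frac{p+2a+2}a,\qquad4-\frac Cp\le V'(a)\le4. \tag{2.1}$$

**Remark.** These laws satisfy Shi's assumptions. The coordinates have bounded fourth moments and $\Sigma=I$, which gives (A1) and (A2).

For the mixing condition (A3), write two coordinates as $\sqrt\nu\,(\xi,\sqrt{1-\xi^2}\,\tilde\xi)$. Here $\tilde\xi\in[-1,1]$ is symmetric and independent of $\xi$, with $\mathbb E\tilde\xi^2=1/(\nu-1)$. The conditional expectation operator from one coordinate to the other is self-adjoint. It is triangular on polynomials, with eigenvalues $0$ and $(-1)^j\mathbb E\tilde\xi^{2j}$. The maximal correlation is therefore $1/(\nu-1)\le1/p$. It is unchanged for pairs of independent copies, so (A3) holds with $\rho(r)=1/r$.

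Let $\pi_a$ be the density of $T$, and let $\ell=\partial_a\log\pi_a$. For $a>1$, $\pi_a(t)$ is locally absolutely continuous in $a$. With $s=\nu-t$, direct differentiation gives
$$\ell(t)=\log s+\frac{2(a-1)}s+O(1),$$
uniformly in $a$ and $p$. Thus $\mathbb E|\ell(T)|$ is bounded in $a$. By Fubini's theorem, expectations of bounded functions are absolutely continuous in $a$ and may be differentiated under the integral for almost every $a$.

**Lemma 2.1.1.** *Let $p\ge20$. For almost every $a\in(1,2)$ there is a function $w$, with $|w(t)|\le C(1+\nu-t)$, such that*
$$\mathbb E[\Psi(T)\ell(T)]=\tfrac12V'(a)\,\mathbb E\Psi''(T)+\mathbb E[w(T)\Psi'''(T)].$$
*This holds for every bounded $\Psi\in C^3(0,\infty)$ for which $\Psi''(T)$ and $(1+\nu-T)\Psi'''(T)$ are integrable. Moreover, $\|\nu-T\|_q\le C_q$ for every $q$.*

*Proof.* Let $\tilde\pi(s)=\pi_a(\nu-s)\propto s^{a-1}(\nu-s)^{p/2-1}$. Then
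$$\frac{\tilde\pi(u)}{\tilde\pi(s)}\le C(u/s)^{a-1}\quad(u\le s\le8),\qquad\frac{\tilde\pi(u)}{\tilde\pi(s)}\le e^{-(u-s)/4}\quad(u\ge s\ge8). \tag{2.2}$$
The second bound gives the assertion about moments.

Since $\mathbb E\ell=\mathbb ET\ell=0$ and $\mathbb ET^2\ell=V'(a)$, the identity holds for quadratic polynomials. For general $\Psi$, apply Taylor's formula with integral remainder at $t_0=\nu-8$ to both $\Psi$ and $\Psi''$. This gives the identity with
$$w(t)\pi_a(t)=\begin{cases}\ \ \ \frac12\mathbb E\big[(T-t)^2\ell(T)-V'(a);\ T>t\big],&t>t_0,\\[2pt]-\frac12\mathbb E\big[(T-t)^2\ell(T)-V'(a);\ T<t\big],&t<t_0.\end{cases}$$
By (2.2), these expectations are at most $C\pi_a(t)$ for $s<8$ and at most $C(1+s)\pi_a(t)$ for $s>8$. The same bounds hold with absolute values on each term inside, which justifies the interchange of integrals. □

## 2.2 Information in the Interpoint Distances

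**Theorem 2.2.1.** *There is a universal $c_0>0$ with the following property. Let $4\le n\le c_0p$ and $\eta=\sqrt{n/p}$. Let $D$ be the matrix of squared distances among $n$ independent points from $F_a$. For every bounded measurable $\varphi$ and almost every $a\in(1,2)$,*
$$\Big|\frac d{da}\mathbb E_a\varphi(D)\Big|\le\Big(\frac1{\sqrt2}+C\eta\Big)\frac{n^{3/2}}p\,\operatorname{sd}_a\varphi(D).$$

In particular, when $n=o(p^{2/3})$, the distances cannot distinguish $F_1$ from $F_2$, although $V(2)/V(1)\to2$.

*Proof.* **Step 1: the conditional density.** Write the points as $\sqrt{t_i}\,U_i$, where the $U_i$ are uniform on the unit sphere and independent of $t=(t_i)$. Put $k=p-n-1$. The off-diagonal entries of $R=(U_i^\top U_j)$ have density proportional to $(\det R)^{k/2}$ on the positive definite correlation matrices (Muirhead, 1982, Section 5.1).

The Gram matrix of the points is $G_{ij}=(t_i+t_j-D_{ij})/2$. Changing variables, we find that $D$ has conditional density
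$$f(D\mid t)=c_{n,p}\,(\det G)^{k/2}\,\mathbf 1\{G\succ0\}\prod_it_i^{-(p-2)/2}.$$
For $k>6$, this function is $C^3$ in $(D,t)$.

Increasing $t_i$ by $x$, with $D$ fixed, adds $\frac x2(e_i\mathbf 1^\top+\mathbf 1e_i^\top)$ to $G$. Set $A=R^{-1}$ and $z_i=\sqrt{p/t_i}$. The determinant is then multiplied by $(1+xu_i/2)^2-x^2v_i/4$, where
$$u_i=(G^{-1}\mathbf 1)_i=\frac{z_i(Az)_i}p,\qquad v_i=(\mathbf 1^\top G^{-1}\mathbf 1)(G^{-1})_{ii}=\frac{(z^\top Az)\,z_i^2A_{ii}}{p^2}.$$
The first three derivatives of $\log f$ in $t_i$ are therefore
$$\alpha_i=\frac k2u_i-\frac{p-2}{2t_i},\qquad\beta_i=-\frac k4(u_i^2+v_i)+\frac{p-2}{2t_i^2},\qquad\omega_i=\frac k4(u_i^3+3u_iv_i)-\frac{p-2}{t_i^3}.$$

Apply Lemma 2.1.1 to $\Psi(t)=\int\varphi(D)f(D\mid t)\,dD$, one coordinate at a time. The required integrability follows from Step 2. We obtain
$$\frac d{da}\mathbb E_a\varphi=\mathbb E_a\big[\varphi\cdot\big(\tfrac12V'(a)\Lambda_2+\Lambda_3\big)\big], \tag{2.3}$$
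where
$$\Lambda_2=\sum_i(\alpha_i^2+\beta_i),\qquad\Lambda_3=\sum_iw(t_i)(\alpha_i^3+3\alpha_i\beta_i+\omega_i).$$
Differentiating $\int f\,dD=1$ shows that $\Lambda_2$ and $\Lambda_3$ both have conditional mean zero given $t$.

**Step 2: moment bounds.** Write $Y=O_*(x)$ if $\|Y\|_q\le C_qx$ for every fixed $q$ and all $p\ge p_0(q)$, uniformly in $a$, in $n\le p/4$ and in any index $i$. Such bounds multiply, by Hölder's inequality. A vector of $n$ entries, each $O_*(x)$, has norm $O_*(x\sqrt n)$. Only finitely many $q$ are needed, so a small $c_0$ makes $p$ large enough.

The beta law gives $z_i=O_*(1)$, and Lemma 2.1.1 gives $p-t_i=O_*(1)$. Hence $z_i-1=O_*(1/p)$ and $\max_i|z_i-1|=O_*(\eta^2)$.

Next, write $U_i=\xi_i/\|\xi_i\|$ with $\xi_i$ standard normal, and let $\Omega=(\xi_i^\top\xi_j/p)$. With probability at least $1-2e^{-x^2/2}$, all singular values of $(\xi_1,\dots,\xi_n)$ are within $\sqrt n+x$ of $\sqrt p$ (Davidson and Szarek, 2001). Thus $\|\Omega-I\|=O_*(\eta)$, and $\|\Omega^{-1}\|\le16$ outside an event of probability $2e^{-p/32}$.

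On that event, bound $\|\Omega^{-1}\|$ by $\operatorname{tr}\Omega^{-1}$, whose $n$ summands have the law of $p/\chi^2_{p-n+1}$. This gives $\|\Omega^{-1}\|=O_*(1)$, so the condition number of $\Omega$ is $1+O_*(\eta)$. The eigenvalues of $R$ lie between that number and its reciprocal. Therefore
$$\|R-I\|+\|A-I\|=O_*(\eta).$$

The matrix $A$ is independent of $z$, and its law is unchanged by sign changes of the $U_j$. Khintchine's inequality gives $\sum_{j\ne i}A_{ij}z_j=O_*(\eta)$, so $(Az)_i=1+O_*(\eta)$. Also $v_i=O_*(n/p^2)$. Hence
$$\alpha_i=O_*(\eta),\qquad\beta_i=O_*(\eta^2),\qquad\omega_i=O_*(n/p^2),\qquad w(t_i)=O_*(1). \tag{2.4}$$
Let $y=-\frac12(R-I)\mathbf 1$. Since $k/p=1+O(\eta^2)$ and $A-I=-(R-I)+(R-I)^2A$,
$$\|y\|=O_*(\eta\sqrt n),\qquad\|\alpha-y\|=O_*(\eta^2\sqrt n). \tag{2.5}$$

**Step 3: the remainders.** Fix $t$. For a scalar or vector function $\phi(R)$, let $\|\partial\phi\|$ be the largest norm of its derivative in a symmetric direction $H$ with zero diagonal and $\|H\|_F\le1$.

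The inequality of Brascamp and Lieb (1976) states that, under a density $e^{-\Theta}$ on a convex domain with $\nabla^2\Theta\succ0$,
$$\operatorname{Var}\phi\le\mathbb E\,\nabla\phi^\top(\nabla^2\Theta)^{-1}\nabla\phi .$$
Here $\Theta=-\frac k2\log\det R$ up to a constant. Its second derivative in direction $H$ is $\frac k2\operatorname{tr}(AHAH)\ge\frac k2\|H\|_F^2/\|R\|^2$. Thus
$$\operatorname{Var}(\phi\mid t)\le\frac2k\,\mathbb E\big[\|R\|^2\|\partial\phi\|^2\mid t\big]. \tag{2.6}$$

In direction $H$, the derivatives of $y$ and $\alpha$ are $-\frac12H\mathbf 1$ and $-\frac k{2p}\operatorname{diag}(z)AHAz$. The derivative of $\beta_i$ is
$$\frac{kz_i^2}{4p^2}\Big[2(Az)_i(AHAz)_i+(z^\top AHAz)A_{ii}+(z^\top Az)(AHA)_{ii}\Big].$$
As vectors indexed by $i$, the three terms in brackets have norms $O_*(n)$, $O_*(n^{3/2})$ and $O_*(n)$, uniformly in $H$. Consequently
$$\|\partial y\|\le\sqrt n,\qquad\|\partial(\alpha-y)\|=O_*(\eta\sqrt n),\qquad\|\partial\beta\|=O_*(\eta^2\sqrt n). \tag{2.7}$$

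Now consider the two functions
$$\Lambda_2-\|y\|^2=(\alpha-y)^\top(\alpha+y)+\mathbf 1^\top\beta\qquad\text{and}\qquad\sum_iw(t_i)(\alpha_i^3+3\alpha_i\beta_i).$$
By the product rule, Cauchy–Schwarz, (2.4), (2.5) and (2.7), each has $\|\partial\phi\|=O_*(\eta^2n)$. By (2.6), each has expected conditional variance at most $C\eta^4n^2/p=C\eta^6n$. The remaining sum $\sum_iw(t_i)\omega_i$ is $O_*(\eta^4)$. Since $\Lambda_2$ and $\Lambda_3$ are conditionally centered,
$$\|\Lambda_2\|_2\le\operatorname{sd}\|y\|^2+C\eta^3\sqrt n,\qquad\|\Lambda_3\|_2\le C\eta^3\sqrt n. \tag{2.8}$$

**Step 4: the main term.** We have
$$4\|y\|^2=2\sum_{i<j}R_{ij}^2+2\sum_{j<l}\ \sum_{i\ne j,l}R_{ij}R_{il}.$$
The $R_{ij}^2$ are pairwise independent, with variance at most $2/p^2$. By sign symmetry, the two sums are uncorrelated, and terms of the second sum are uncorrelated unless they share the pair $\{j,l\}$. For distinct indices,
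$$\mathbb ER_{ij}^2R_{il}^2=p^{-2},\qquad\mathbb ER_{ij}R_{il}R_{i'j}R_{i'l}=p^{-3}.$$
It follows that
$$16\operatorname{Var}\|y\|^2\le\frac{4n(n-1)+2n(n-1)(n-2)}{p^2}+\frac{2n^4}{p^3}\le\frac{2n^3}{p^2}(1+\eta^2).$$
Insert this in (2.8) and apply Cauchy–Schwarz to (2.3). Since $V'(a)\le4$ and $\eta^2\sqrt n=n^{3/2}/p$, the theorem follows. □

## 2.3 Proof of the Lower Bounds in Theorem 0.2.1

First suppose $n+1\le c_0p$. Put $\eta=\sqrt{(n+1)/p}$ and fix $0<\varepsilon\le1$. Give $a$ the prior density
$$\varpi(a)=\frac2\varepsilon\sin^2\frac{\pi(a-1)}\varepsilon,\qquad1\le a\le1+\varepsilon,$$
for which $\int\varpi'^2/\varpi=4\pi^2/\varepsilon^2$.

Given $a$, draw $X_0^\circ,\dots,X_n^\circ$ independently from $F_a$, and let the unknown mean be $\mu=-X_0^\circ$. The observations are $X_i=X_i^\circ-X_0^\circ$. Their joint law is invariant under a common orthogonal transformation, and their Gram matrix is equivalent to the distance matrix $D$ of the $n+1$ points. Given $D$, they are a uniformly random orthogonal image of a fixed configuration, whatever the value of $a$.

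Our targets depend only on $a$. By truncation and Jensen's inequality, it suffices to consider bounded estimators $\varphi(D)$. Write
$$M(a)=\mathbb E_a\varphi,\qquad\mathcal B^2=\int\mathbb E_a(\varphi-V(a))^2\varpi(a)\,da .$$
We integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Theorem 2.2.1 and Cauchy–Schwarz give
$$4-\frac Cp\le\int V'\varpi=\int M'\varpi+\int(M-V)\varpi'\le\mathcal B\Big[\Big(\frac1{\sqrt2}+C\eta\Big)\frac{(n+1)^{3/2}}p+\frac{2\pi}\varepsilon\Big].$$

By Lemma 1.2.1 and (2.1), $8p\,\delta^2(F_a)=V(a)+O(p^{-1/2})$. Changing the target from $V$ to $8p\delta^2$ therefore changes $\mathcal B$ by $O(p^{-1/2})$. The product of $p^{-1/2}$ and the square bracket is at most $C\eta/\varepsilon$. Also $V(a)\le4(1+\varepsilon)$. For both targets we obtain
$$\mathcal R_\zeta(n,p)^{1/2}\ge\frac{1-C\eta/\varepsilon}{1+\varepsilon}\Big[\frac{(n+1)^{3/2}}{\sqrt2\,p}+\frac{2\pi}\varepsilon\Big]^{-1}. \tag{2.9}$$

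In the regime of (ii), take the limit with $\varepsilon$ fixed and then let $\varepsilon\to0$. This gives the constant 2.

Taking $\varepsilon=1$, and decreasing $c_0$ if necessary, proves (i) for $n+1\le c_0p$. For larger $n$, the claimed rate has order $1/n$. Compare the laws $N(0,\sigma^2e_1e_1^\top)$ with $\sigma^2=1$ and $\sigma^2=1+n^{-1/2}$. The Kullback–Leibler divergence between the two samples is at most $1/4$, while $V\propto\sigma^4$ and $\delta^2\propto\sigma^2$. Le Cam's two-point bound gives $\mathcal R_\zeta\ge c/n$.

For (iii), suppose $n\le Kp^{2/3}$ along a subsequence, for some fixed $K$. On our family, $V$ and $8p\delta^2$ lie in a fixed compact subinterval of $(0,\infty)$. A uniformly ratio-consistent estimator, truncated to that interval, would have Bayes risk tending to zero. This contradicts the bound on the Bayes risk that gave (2.9). □

# Chapter 3. Behavior of the BG-test Under $H_0$

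In this chapter $F=G\in\mathcal L_p$ and $\min(m,n)\to\infty$. The dimension and the law may vary arbitrarily with the sample sizes.

## 3.1 Asymptotic Distribution of $B$

Let $\omega=1/m+1/n$, $b=(n-m)/N$ and $x=\gamma\omega/4$. Define
$$M_0=\begin{pmatrix}1+x(1+b^2)&-2xb\\-2xb&2x\end{pmatrix},\qquad M=\frac{M_0}{1+2x(1-b^2)},$$
and let $Z\sim N(0,I_2)$.

**Theorem 3.1.1.** *Under the assumptions of this chapter,*
$$\frac S{\delta^2}=\Big(1+\frac{2\gamma}N\Big)(1+o_p(1)),\qquad\sup_u\big|\mathbb P(B\le u)-\mathbb P(Z^\top MZ\le u)\big|\to0 .$$

*Proof.* Rescale the distance kernel so that (1.2) holds. Expanding the squares in Sen's estimator gives
$$S_1^*=\frac{m-2}{(m-1)^2}\big[(m-2)\hat\zeta_1+\hat\zeta_2\big].$$
The kernel of $\hat\zeta_2$ involves only $K$. By (1.2),
$$\hat\zeta_2=\gamma\zeta_1+O_p(\bar\gamma^{1/2}+\bar\gamma/\sqrt m). \tag{3.1}$$
Together with Theorem 1.4.1, this yields $S_1^*=\zeta_1(1+\gamma/m)(1+o_p(1))$. Pooling the two samples proves the first assertion.

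Let $\bar g_X,\bar g_Y$ be the sample means of $g$. Let $Q_X,Q_Y,Q_{XY}$ be the averages of $K$ within and between the samples. Then $2T^{BG}=\Delta^2+\mathcal E^2$, where
$$\Delta=2(\bar g_X-\bar g_Y)+Q_X-Q_Y,\qquad\mathcal E=2Q_{XY}-Q_X-Q_Y .$$
The five averages are uncorrelated. Their variances are
$$\frac{\zeta_1}m,\quad\frac{\zeta_1}n,\quad\frac{2\zeta_2}{m(m-1)},\quad\frac{2\zeta_2}{n(n-1)},\quad\frac{\zeta_2}{mn}.$$
Since $\zeta_2=\gamma\zeta_1+O(\bar\gamma^{1/2})$, the covariance of $(\Delta,\mathcal E)$ is $4\omega\zeta_1(M_0+o(\operatorname{tr}M_0))$.

By passing to subsequences, we may assume that $\gamma$ is bounded or tends to infinity. If it is bounded, the three $Q$ terms are negligible and Lyapunov's theorem applies.

If $\gamma\to\infty$, we use the martingale method of Hall (1984). List the observations as $W_1,\dots,W_N$, and let $m_i$ be the size of the sample containing $W_i$. A linear combination of the five standardized averages, with fixed coefficients of unit norm, is a sum of martingale differences
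$$\xi_i=a_ig(W_i)+\sum_{j<i}b_{ij}K(W_i,W_j),\qquad|a_i|\le\frac C{\sqrt{m_i}},\quad|b_{ij}|\le\frac C{\sqrt{m_im_j\gamma}} .$$
Conditioning on $W_i$ and using (1.2) gives $\sum_i\mathbb E\xi_i^4\le C\omega\to0$. The sum of the conditional variances is a constant plus
$$2\sum_{j<i}a_ib_{ij}(Kg)(W_j)+\sum_{j<i}b_{ij}^2\psi(W_j)+2\sum_{l<j<i}b_{ij}b_{il}K^{(2)}(W_j,W_l).$$
By (1.2) and $\sum_i1/m_i=2$, each of these three terms has variance $O(1/\gamma)$. The martingale central limit theorem gives joint asymptotic normality of the five standardized averages.

Finally, pass to a subsequence on which $M_0/\operatorname{tr}M_0$ converges. The limiting quadratic form has a continuous law. The second assertion now follows from Slutsky's theorem and the identity $2\gamma/N=2x(1-b^2)$. □

## 3.2 Size of the BG-test

**Theorem 3.2.1.** *Let $\min(m,n)\to\infty$, and assume $H_0$.*

*(i) Sen's pooled estimator is ratio-consistent along every sequence of laws in $\mathcal L_p$ if and only if $p/N\to0$.*

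*(ii) We have $B\to_d\chi^2_1$ along every such sequence if and only if $p/\min(m,n)\to0$.*

*(iii) Let the common law be uniform on a ball, and let $\min(m,n)=o(p)$. If $m/n\to1$, then $B\to_d\frac12Z_1^2+Z_2^2$. If $\max(m,n)/\min(m,n)\to\infty$, then $B\to\infty$ in probability.*

*Proof.* We always have $\gamma\le Cp$, and the ball has $\gamma=p+4$. So (i) follows from Theorem 3.1.1.

If $x\to0$, then $M\to\operatorname{diag}(1,0)$. Conversely, $Z^\top MZ\to_d\chi^2_1$ forces $\operatorname{tr}M\to1$. Since
$$\operatorname{tr}M-1=\frac{x(1+3b^2)}{1+2x(1-b^2)}\ge\frac x{1+2x},$$
this requires $x\to0$, which proves (ii).

In (iii), $x\to\infty$. If $b\to0$, then $M\to\operatorname{diag}(1/2,1)$. If $b^2\to1$, then $\operatorname{tr}M\to\infty$. □

In the two cases of (iii), the rejection probability of the nominal 5% test tends to about $0.08$ and to $1$, respectively.

Using the true $\delta^2$ in place of $S$ replaces $M$ by $M_0$. The statistic then diverges for the ball whenever $\min(m,n)=o(p)$. By the remark in Section 2.1, the chi-square limit in Theorem 2.3.2 of Shi (2015) therefore needs an assumption beyond (A1)–(A3), at least when the law may depend on $p$. For log-concave laws, the exact condition is
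$$\frac{\operatorname{tr}\Sigma^2}V=o(\min(m,n)).$$

## 3.3 A Calibration for Every Dimension

The lower bound rules out uniformly ratio-consistent estimation of $\delta^2$ when $n=O(p^{2/3})$. The test can still be calibrated, because $\delta^2$ contributes little to the total variance whenever it is hard to estimate. Estimating the total variance is a familiar remedy for nearly degenerate $U$-statistics (Cattaneo, Crump and Jansson, 2014; Le Minh, 2026).

Compute $\hat\zeta_1$ and $\hat\zeta_2$ from the distances in the larger sample, and set
$$\hat\Xi=4\omega\max(\hat\zeta_1,0)\begin{pmatrix}1&0\\0&0\end{pmatrix}+\omega^2\hat\zeta_2\begin{pmatrix}1+b^2&-2b\\-2b&2\end{pmatrix}.$$

**Theorem 3.3.1.** *Fix $0<\alpha<1$. Reject $H_0$ when $2T^{BG}$ exceeds the $1-\alpha$ quantile of $Z^\top\hat\Xi Z$ given the data. As $\min(m,n)\to\infty$, the null rejection probability tends to $\alpha$, uniformly in $p$ and in $F\in\mathcal L_p$.*

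*Proof.* Let $\Xi=4\omega\zeta_1M_0$. Theorem 1.4.1 and (3.1) give $\|\hat\Xi-\Xi\|=o_p(\operatorname{tr}\Xi)$. Any sequence of dimensions and laws has a subsequence on which $\Xi/\operatorname{tr}\Xi$ converges, say to $\Xi_0$. The proof of Theorem 3.1.1 gives $2T^{BG}/\operatorname{tr}\Xi\to_dZ^\top\Xi_0Z$. This limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. The normalized critical value therefore converges in probability to its $1-\alpha$ quantile. □

## 3.4 Conclusions

For log-concave data with unknown mean, uniform ratio consistency for $V$ and $\delta^2$ is impossible when $n=O(p^{2/3})$. When $p^{2/3}\ll n\ll p$, the unbiased estimator is ratio-consistent and asymptotically minimax, while Sen's estimator can still fail. The chi-square calibration of the BG-test becomes uniformly valid only when both samples are much larger than $p$. We have determined the order of the minimax risk for all $n$ and $p$, but its exact constant only in the range $p^{2/3}\ll n\ll p$.
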